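\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RWZ}{R^{WZ}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Relay Assisted Source Coding with Conditionally Independent Side Information: The Rate Trade-Off up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two terminals that exchange finite memoryless sources $X$ and $Y$ through a relay with side information $Z$, where $Y-X-Z$ is a Markov chain. The source $Y$ is reproduced losslessly and $X$ under any distortion constraint. For two cascaded rounds, we find the exact rate of the first hop when the second hop runs at the Wyner-Ziv rate. When $p(z|x)>0$, a single-letter formula also gives the difference between the two rates, within constant factors, along the whole boundary. Achievability uses opportunistic decoding of short blocks at the relay. For lossless exchange with $p(z|x)>0$, one contraction coefficient decides whether the saving due to $Z$ starts from a positive value, from zero with finite slope, or from zero with infinite slope. The same holds for distributed source coding/delivery when $Y$ is sent at its minimum rate. In the third case, no finite-letter version of the usual inner bound, built from recovering, recompressing and forwarding, is tight.
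\end{abstract}

\section{Introduction}

Suppose that terminals $A$ and $B$ observe correlated sequences $X^n$ and $Y^n$, and that each wants the sequence of the other. All messages pass through a relay $R$, which observes a third sequence $Z^n$. Rezagah and Erkip \cite{RE} introduced this problem and two orders of communication for it. In \emph{distributed source coding (DSC)/delivery} both terminals speak before the relay does. In \emph{two cascaded rounds} information travels from $A$ to $B$ and then back. They gave inner and outer bounds for each scheme and left open when these are tight.

The relay can always ignore $Z^n$ and forward a Wyner-Ziv index \cite{WZ}. Both hops from $A$ to $B$ then use the Wyner-Ziv rate. The basic question is therefore how much rate $G(r)$ the side information saves on the first hop, if the second hop may exceed the Wyner-Ziv rate by $r$. For lossless delivery of $X$, two of the three Markov orders are easy: forwarding meets the cut-set bound if $X-Y-Z$, and decoding at the relay meets it if $X-Z-Y$. We treat the remaining order $Y-X-Z$, in which $B$ and the relay have independent noisy views of $X$. Alphabets are finite and $A$ recovers $Y$ losslessly.

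Our main result concerns two cascaded rounds. If $p(z|x)>0$, then for every distortion constraint on $X$ and all $r\ge0$,
\begin{equation}\label{main}
r+G(r)\asymp r+\max_U\Big[I(U;Z)-I(U;Y)+\sqrt{r\,I(U;Z)}\Big].
\end{equation}
Here $U$ ranges over functions of Wyner-Ziv descriptions whose rate is within $r$ of the optimum, and $\asymp$ denotes equality up to constant factors. The constants depend only on a lower bound for $p(z|x)$ and $p(y)$. At $r=0$ the two sides are equal.

The square root in (\ref{main}) calls for a coding scheme beyond those of \cite{RE}. The relay tries to decode many short blocks and reports where it has succeeded. For blocks of length $m$ the report costs $O(1/m)$ per symbol, while noise fluctuations can make it worth the order of $1/\sqrt m$. We give sources for which $G(r)$ grows as $r^{1/2}$, and as $r^{k/(2k-1)}$ for each $k\ge2$. For these sources the usual scheme, applied to any fixed number of letters, saves only $O(r)$. For lossless DSC/delivery we prove a separate outer bound, by running the relay on several independent copies of $B$.

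Cascade source coding goes back to Yamamoto \cite{Yamamoto}. Side information was added by Vasudevan et al.\ \cite{VTD} for $X-Y-Z$, and the forwarding and recompression strategies appear in Cuff et al.\ \cite{CSE}. Exact regions are known when $A$ also sees the side information of the relay, and $B$ has none \cite{PW} or a degraded version of it \cite{CPW}. We know of no earlier matching bounds for the class considered here.

Several of our tools come from the relay channel. Our auxiliary variable in the converses is of the type used by El Gamal, Gohari and Nair \cite{EGN}, and our formula for $G(0)$ is a source coding counterpart of their Remark 10. Square-root converses for symmetric relay channels are due to Wu and \"Ozg\"ur \cite{WO} and Liu and \"Ozg\"ur \cite{LO}. The contraction coefficient of Section \ref{discussion} is a fixed-input version of the strong less noisy coefficient of Steinberg \cite{Steinberg}. Forwarding only what the relay happens to decode is familiar from fading channels \cite{LTW}, and our estimates for one block use standard threshold decoding, as in \cite{PPV}. Infinite slopes of a different origin, caused by an added cooperation node, were found in \cite{KEL}.

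Section \ref{setup} contains the model and two lemmas. Sections \ref{dscd} and \ref{tcr} give the outer and inner bounds for the two schemes. Section \ref{discussion} evaluates them.

\section{Problem Set-Up}\label{setup}

\subsection{System Model}

The triples $(X_i,Y_i,Z_i)$ are i.i.d.\ on finite alphabets with law $p(x)p(y|x)p(z|x)$. Rates are in nats. The message $M_{jk}$ from node $j$ to node $k$ takes at most $e^{nR_{jk}}$ values. In both schemes $M_{AR}$ is a function of $X^n$, and $M_{RA}$ is a function of $(Z^n,M_{AR},M_{BR})$. The other two messages are formed as follows.
\begin{enumerate}[(a)]
\item \emph{DSC/delivery:} $M_{BR}$ is a function of $Y^n$, and $M_{RB}$ of $(Z^n,M_{AR},M_{BR})$.
\item \emph{Two cascaded rounds:} $M_{RB}$ is a function of $(Z^n,M_{AR})$, and $M_{BR}$ of $(Y^n,M_{RB})$.
\end{enumerate}
Terminal $B$ forms $\hat X^n$ from $(Y^n,M_{RB})$. It must meet an average distortion $D$ for a finite-valued distortion function $d$ on finite alphabets, where $D\ge\E\min_{\hat x}d(X,\hat x)$. Terminal $A$ forms $\hat Y^n$ from $(X^n,M_{RA})$ and must meet Hamming distortion zero. As in \cite{RE}, a rate tuple is achievable if, for every $\epsilon>0$ and all large $n$, some code meets all rates and distortions within $\epsilon$. \emph{Lossless exchange} is the case of Hamming $d$ and $D=0$.

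Let $\RWZ$ be the Wyner-Ziv rate of $X$ with side information $Y$ at distortion $D$. The cut-set bounds give $R_{RA}\ge H(Y|X)$ and $R_{BR}\ge H(Y|X,Z)=H(Y|X)$. Forwarding a Slepian-Wolf index meets both. Theorem \ref{outerTCR} shows that two cascaded rounds need $R_{RB}\ge\RWZ$. Their region therefore has the form
\[
R_{RB}=\RWZ+r,\qquad R_{AR}\ge\RWZ-G(r),\qquad R_{BR},R_{RA}\ge H(Y|X),\qquad r\ge0,
\]
which defines the \emph{saving} $G$. It is nondecreasing, nonnegative by forwarding, and concave by time sharing. Hence
\begin{equation}\label{scale}
G(\lambda r)\le\lambda G(r)\qquad(\lambda\ge1).
\end{equation}

\subsection{Notation}

Auxiliary variables have finite alphabets. For $U-X-(Y,Z)$ put
\[
I_U=I(U;Z),\qquad \Delta_U=I(U;Y)-I(U;Z),\qquad
i_Z=\ln\frac{p(Z|U)}{p(Z)},\qquad i_Y=\ln\frac{p(Y|U)}{p(Y)}.
\]
A pair $(U,W)$ is \emph{$r$-admissible} if $U$ is a function of $W$, the chain $W-X-(Y,Z)$ holds, some function $\hat x(W,Y)$ has distortion at most $D$, and $I(X;W|Y)\le\RWZ+r$. Define
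\[
\psi(r)=\max_{(U,W)\ r\text{-admissible}}\big[\sqrt{rI_U}-\Delta_U\big].
\]
Consider the vectors formed by $I(U;Z)$, $I(U;Y)$, $I(X;W|Y)$ and the least distortion of a function of $(W,Y)$. They form a convex set, by time sharing. The set is compact, since the support lemma \cite{NIT} allows $|\mathcal U|\le|\mathcal X|+4$ and $|\mathcal W|\le|\mathcal U|(|\mathcal X|+2)$. So the maximum exists, and $\psi$ is concave, nonnegative and nondecreasing. In particular $\psi$ also satisfies (\ref{scale}). In lossless exchange every $U$ is allowed, with $W=(U,X)$.

Let $\alpha>0$ be a lower bound on all $p(y)$ and $p(z)$. By continuity there is $\kappa=\kappa(\alpha)$ such that $t|\ln t|^j\le\kappa(t\ln t-t+1)$ for $0\le t\le1/\alpha$ and $j=2,3$. Take $t=p(z|u)/p(z)$ and average under $p(u)p(z)$, and do the same for $Y$. This gives
\begin{equation}\label{moments}
\E|i_Z|^j\le\kappa I(U;Z),\qquad \E|i_Y|^j\le\kappa I(U;Y),\qquad j=2,3.
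\end{equation}
We put $b=1+\kappa/(2\alpha)$. In the converses, $\delta$ denotes quantities that vanish with $\epsilon$.

\subsection{Two Lemmas}

\begin{lemma}\label{single}
Let $(M,Z^n)-X^n-Y^n$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $T=(Q,M,Z^{Q-1},Y_{Q+1}^n)$ and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. Then $(T,Z)-X-Y$, and
\begin{gather*}
I(M;Z^n)-I(M;Y^n)=n[I(T;Z)-I(T;Y)],\\
I(M;Z^n)\le nI(T;Z),\qquad nI(T;Z|X)\le I(M;Z^n|X^n).
\end{gather*}
\end{lemma}

\begin{IEEEproof}
Given $X_i$, the symbol $Y_i$ is independent of all other variables, which gives the chain. For the identity, telescope $I(M;Z^i,Y_{i+1}^n)$ from $i=0$ to $n$, and use the independence of $(Z^{i-1},Y_{i+1}^n)$ and $(Y_i,Z_i)$. The inequalities follow from $I(M;Z^n)=\sum_iI(M,Z^{i-1};Z_i)$ and
\[
I(M;Z^n|X^n)=I(M;Z^n|X^n,Y^n)=\sum_iI(M,Z^{i-1},X^n,Y^n;Z_i|X_i).
\]
\end{IEEEproof}

\begin{lemma}\label{tilt}
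Let $(T,Z)-X-Y$ and $\rho=I(T;Z|X)$. Let $U-X-(Y,Z)$, with $(U,X)$ distributed as $(T,X)$. Then $I(T;Y)=I(U;Y)$ and
\[
I(T;Z)\le I_U+2\rho+b\sqrt{\rho I_U}.
\]
\end{lemma}

\begin{IEEEproof}
The triples $(T,X,Y)$ and $(U,X,Y)$ have the same law. Let $P'$ and $P$ be the laws of $(T,Z)$ and $(U,Z)$. Data processing gives $D(P'\|P)\le\rho$, so we may assume $\rho>0$. Since $P'$ and $P$ have the same marginals, $I(T;Z)=D(P'\|P)+\E_{P'}i_Z$.

Now $i_Z\le\ln(1/\alpha)$, and $e^x\le1+x+\frac12x^2e^{\max(x,0)}$. For $0<\lambda\le1$, the Donsker-Varadhan inequality and (\ref{moments}) give
\[
\lambda\E_{P'}i_Z\le\rho+\ln\E_Pe^{\lambda i_Z}\le\rho+\lambda I_U+\frac{\lambda^2\kappa I_U}{2\alpha}.
\]
Take $\lambda=\sqrt{\rho/I_U}$ if $\rho\le I_U$, and $\lambda=1$ otherwise.
\end{IEEEproof}

\section{DSC/Delivery}\label{dscd}

\subsection{Outer Bound}

In this scheme the relay can adapt $M_{RB}$ to what it has heard from $B$. The next bound limits the value of doing so.

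\begin{theorem}\label{outerDSC}
Suppose that DSC/delivery achieves lossless exchange with $R_{RB}=H(X|Y)+r$ and $R_{BR}=H(Y|X)+s$. Then for every integer $k\ge1$,
\[
H(X|Y)-R_{AR}\le k(s+3r)+\max_{U-X-(Y,Z)}\Big[\frac{I_U}{k}+2b\sqrt{krI_U}-\Delta_U\Big].
\]
\end{theorem}

\begin{IEEEproof}
Write $F_0=M_{BR}$ and $V_0=M_{RB}$. The estimate $\hat Y^n$ is a function of $(X^n,Z^n,F_0)$. By Fano's inequality, $H(Y^n|X^n,F_0)=H(Y^n|X^n,Z^n,F_0)\le n\delta$. Thus $H(F_0|X^n)\ge n(H(Y|X)-\delta)$. Likewise $I(X^n;V_0|Y^n)\ge n(H(X|Y)-\delta)$. The rate constraints now give
\begin{equation}\label{excess}
I(F_0;X^n)\le n(s+\delta),\qquad H(V_0|X^n,F_0)=H(V_0|X^n,Y^n)\le n(r+\delta).
\end{equation}
The equality holds because $V_0$ is a function of $(X^n,F_0,Z^n)$, and $Y^n-X^n-Z^n$.

Draw $k$ further copies of $Y^n$ from $X^n$, conditionally independent of each other and of $(Y^n,Z^n)$. Let $F_j$ be the message of $B$ for copy $j$. Let $V_j$ be the reply computed by the relay from $(Z^n,M_{AR},F_j)$. Put $M=(M_{AR},F_1^k,V_1^k)$, so that $(M,Z^n)-X^n-Y^n$. By (\ref{excess}) and conditional independence,
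\begin{align}
I(M;Z^n|X^n)&\le\sum_{j=1}^kH(V_j|X^n,F_j)\le nk(r+\delta),\label{c1}\\
I(X^n;M|Z^n)&=I(X^n;M_{AR},F_1^k|Z^n)\le n(R_{AR}+\epsilon)+nk(s+\delta).\label{c2}
\end{align}
Given $M_{AR}$, the pairs $(F_j,V_j)$, $0\le j\le k$, are exchangeable. Therefore
\begin{equation}\label{c3}
kH(V_0|M,F_0)\le\sum_{j=1}^kH(V_j|M_{AR},F_1^k,V_1^{j-1})=I(V_1^k;Z^n|M_{AR},F_1^k)\le I(M;Z^n).
\end{equation}
Since $F_0$ is a function of $Y^n$, it follows from (\ref{c3}) that
\begin{align*}
n(H(X|Y)-\delta)&\le I(X^n;M|Y^n)+H(V_0|M,F_0)\\
&\le I(X^n;M|Z^n)+\Big(1+\frac1k\Big)I(M;Z^n)-I(M;Y^n)-I(M;Z^n|X^n).
\end{align*}
Apply Lemma \ref{single}. By (\ref{c1}), $\rho=I(T;Z|X)\le k(r+\delta)$. Using (\ref{c2}) and then Lemma \ref{tilt},
\begin{align*}
H(X|Y)-R_{AR}-\delta&\le ks+\Big(1+\frac1k\Big)I(T;Z)-I(T;Y)-\rho\\
&\le ks+3\rho+\frac{I_U}{k}+2b\sqrt{\rho I_U}-\Delta_U.
\end{align*}
Let $\epsilon\to0$ with $k$ fixed.
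\end{IEEEproof}

\subsection{Inner Bound}

The codes of this subsection forward $M_{BR}$ and make no other use of it. They work in both schemes, with $R_{BR}=R_{RA}=H(Y|X)$. We begin with the usual construction. It combines three flows of \cite{RE}: a description $S$ that the relay recovers, a recompression $V$, and a description $W$ that is simply forwarded.

\begin{lemma}\label{usual}
Let $S$ be a function of $W$, with $W-X-(Y,Z)$ and $V-(S,Z)-(W,X,Y)$. Suppose that some $\hat x(W,V,Y)$ has distortion at most $D$. Then the following rates are achievable:
\begin{align*}
R_{AR}&=I(X;S|Z)+I(X;W|S,V,Y),\\
R_{RB}&=I(X;S|Y)+I(Z;V|S,Y)+I(X;W|S,V,Y)=I(X,Z;W,V|Y).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Terminal $A$ covers $X^n$ by $S^n$ and, conditionally on $S^n$, by $W^n$. It bins their indices at rates just above $I(X;S|Z)$ and $I(X;W|S,V,Y)$. The relay decodes $S^n$ and bins it again at a rate just above $I(X;S|Y)$. It covers $Z^n$ by $V^n$ conditionally on $S^n$, and bins that index at a rate just above $I(Z;V|S,Y)$. It sends these two bins and the bin of $W^n$.

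Given $S$, the Berger-Tung chain $W-X-Z-V$ holds. By the Markov lemma \cite{NIT}, all sequences are jointly typical with high probability. By the packing lemma, $B$ decodes $S^n$, $V^n$ and $W^n$ in this order.
\end{IEEEproof}

Taking $S=U$ and $V$ constant gives, for every $r$-admissible pair,
\begin{equation}\label{basic}
G(r)\ge-\Delta_U-r.
\end{equation}
In the next scheme the relay is given only a list that contains a block of $U$. It identifies the right entry when its noise in that block happens to be low.

\begin{theorem}\label{list}
Let $(U,W)$ be $r$-admissible for some $r$. Let $m,K\ge1$ be integers and $L=\ln K$. Let $(\xi,\eta)$ be the sum of $m$ independent copies of $(i_Z,i_Y)$, and put
\[
\Lambda=\E(L-\xi)^+-\E\big[(L-\eta)^+\ind\{\xi\le L+\ln(1+L)\}\big].
\]
Then both schemes achieve
\[
R_{AR}=I(X;W|Y)+\Delta_U-\frac{\Lambda-4}{m},\qquad R_{RB}=I(X;W|Y)+\frac3m.
\]
\end{theorem}

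\begin{IEEEproof}
Take $m$ independent copies of $(U,W,X,Y,Z)$, and an independent index $J$ uniform on $\{1,\dots,K\}$. Form the list $S=(S_1,\dots,S_K)$, where $S_J=U^m$ and the other entries are drawn independently from the law of $U^m$. Then $S$ is independent of $J$. Put
\[
\xi_j=\ln\frac{p(Z^m|U^m=S_j)}{p(Z^m)},\qquad \eta_j=\ln\frac{p(Y^m|U^m=S_j)}{p(Y^m)},
\]
so that $(\xi,\eta)=(\xi_J,\eta_J)$. For $j\ne J$, both $e^{\xi_j}$ and $e^{\eta_j}$ have conditional mean one given $(J,U^m,Y^m,Z^m)$.

Let $V=j$ if $j$ is the only index with $\xi_j>L+\ln(1+L)$, and let $V=0$ if there is no such unique index. Let $V^*=J$ if $\xi$ exceeds this threshold, and $V^*=0$ otherwise. By Markov's inequality and the union bound, $P(V\ne V^*)\le1/(1+L)$. By Fano's inequality, $H(V|V^*)$ and $H(V^*|V)$ are at most $1+\ln2$. Since $V^*\in\{0,J\}$, we get $H(V|J)\le3$.

Apply Lemma \ref{usual} to blocks of $m$ letters, with $S$, $V$ and $W'=(S,J,W^m)$. The second hop needs, per block,
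\[
I(X^m;W'|Y^m)+H(V|W',Y^m)\le mI(X;W|Y)+3.
\]
The first hop needs the sum of the three terms
\begin{align*}
I(X^m;S|Z^m)&=mI(X;U|Z)-H(J|S,Z^m)+H(J|S,X^m),\\
I(X^m;J|S,V,Y^m)&=H(J|S,V,Y^m)-H(J|S,X^m),\\
I(X^m;W^m|S,J,V,Y^m)&\le mI(X;W|U,Y).
\end{align*}
Here we used that $(V,Y^m,Z^m)$ is independent of $(J,W^m)$ given $(S,X^m)$. Since $I(X;U|Z)+I(X;W|U,Y)=I(X;W|Y)+\Delta_U$, it remains to prove
\begin{equation}\label{gap}
H(J|S,Z^m)-H(J|S,V,Y^m)\ge\Lambda-4.
\end{equation}

Let $q(z^m|S)=\frac12p(z^m)+\frac12p(z^m|S)$. As $p(z^m|S)\ge p(z^m|S,J)/K$,
\[
I(J;Z^m|S)\le\E\ln\frac{p(Z^m|S,J)}{q(Z^m|S)}\le\ln2+\E\min(\xi,L).
\]
Thus $H(J|S,Z^m)\ge\E(L-\xi)^+-\ln2$.

A conditional entropy is at most the logarithmic loss of any predictor. Predict $J=V^*$ when $V^*\ne0$. Otherwise give $j$ a probability proportional to $e^{\eta_j}$. Jensen's inequality over the entries $S_j$, $j\ne J$, yields
\[
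H(J|S,V^*,Y^m)\le\E\big[\ind\{V^*=0\}\ln(1+Ke^{-\eta})\big]\le\ln2+\E\big[\ind\{V^*=0\}(L-\eta)^+\big].
\]
Replacing $V^*$ by $V$ adds at most $H(V^*|V)$. Since $1+3\ln2<4$, this proves (\ref{gap}).
\end{IEEEproof}

\begin{remark}\label{corner}
Consider lossless exchange with $R_{RB}=H(X|Y)$ and $R_{BR}=R_{RA}=H(Y|X)$. Letting $k\to\infty$ in Theorem \ref{outerDSC} gives $R_{AR}\ge H(X|Y)-\psi(0)$. The code behind (\ref{basic}) attains this rate, so it is the exact minimum for DSC/delivery.
\end{remark}

\section{Two Cascaded Rounds}\label{tcr}

\subsection{Outer Bound}

\begin{theorem}\label{outerTCR}
Two cascaded rounds require $R_{RB}\ge\RWZ$. For all $r\ge0$,
\[
G(r)\le r+\max_{(U,W)\ r\text{-admissible}}\big[b\sqrt{rI_U}-\Delta_U\big]\le r+b^2\psi(r).
\]
Moreover $G(0)=\psi(0)$.
\end{theorem}

\begin{IEEEproof}
The message $M=M_{RB}$ is a function of $(X^n,Z^n)$. Take $T$ from Lemma \ref{single}, and put $\rho=I(T;Z|X)$ and $\tilde W=(T,X^{Q-1},Y^{Q-1})$. Then $(\tilde W,Z)-X-Y$, and $\hat X_Q$ is a function of $(\tilde W,Y)$. By the chain rule,
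\begin{equation}\label{second}
R_{RB}+\epsilon\ge\frac1nH(M|Y^n)=I(\tilde W;X,Z|Y)\ge I(\tilde W;X|Y)+\rho\ge\RWZ-\delta+\rho.
\end{equation}
The last step uses the Wyner-Ziv formula and its continuity in $D$. Thus $R_{RB}=\RWZ+r$ with $r\ge0$, and $\rho\le r+\delta$.

Let $(U,W)-X-(Y,Z)$, with $(U,W,X)$ distributed as $(T,\tilde W,X)$. The two pairs then have the same joint law with $(X,Y)$. By (\ref{second}), $(U,W)$ meets the rate and distortion conditions of $r$-admissibility within $\epsilon$.

Since $M$ is a function of $(M_{AR},Z^n)$, inequality (\ref{second}) and Lemmas \ref{single} and \ref{tilt} give
\begin{align*}
R_{AR}+\epsilon\ge\frac1nH(M|Z^n)&=\frac1nH(M|Y^n)-I(T;Z)+I(T;Y)\\
&\ge\RWZ-\delta-\rho+\Delta_U-b\sqrt{\rho I_U}.
\end{align*}
Letting $\epsilon\to0$ and using compactness proves the first bound on $G$. The maximum is at most $\psi(b^2r)\le b^2\psi(r)$. At $r=0$ the first bound reads $G(0)\le\psi(0)$, and (\ref{basic}) gives the reverse inequality.
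\end{IEEEproof}

\subsection{Inner Bound}

\begin{theorem}\label{innerTCR}
For every $\alpha>0$ there is $c>0$ with the following property. If $p(y)\ge\alpha$ and $p(z|x)\ge\alpha$ for all $x,y,z$, then for every distortion constraint and all $r\ge0$,
\[
c\,\big(r+\psi(r)\big)\le r+G(r)\le2b^2\big(r+\psi(r)\big).
\]
\end{theorem}

The proof splits the fluctuation of $i_Z-i_Y$ into a part that $A$ can see and a part due to noise. If the first part is large, $A$ can choose the symbols that the relay should decode. If it is small, Theorem \ref{list} lets the noise make the choice.

\begin{IEEEproof}
Theorem \ref{outerTCR} gives the upper bound and the case $r=0$. Suppose that no $c$ works. Then there is a sequence of sources, distortion constraints and values $r>0$, all with the same $\alpha$, along which $r+G(r)=o(\psi(r))$. All limits below are along this sequence.

Let $(U,W)$ attain $\psi(r)$. Write $I=I_U$, $\Delta=\Delta_U$ and $w=\sqrt{rI}$, so that $\psi(r)=w-\Delta>0$. By (\ref{basic}), $(-\Delta)^+\le r+G(r)=o(\psi(r))$. Hence $w\ge(1-o(1))\psi(r)$. Together with (\ref{scale}), this gives
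\begin{equation}\label{small}
r=o(w),\qquad -o(w)\le\Delta\le w,\qquad G(\lambda r)=o(w)\ \text{ for every fixed }\lambda.
\end{equation}
Also $w/I=r/w\to0$ and $I\le\ln(1/\alpha)$. So $r$, $w$ and $\Delta$ tend to zero, and eventually $I(U;Y)\le2I$.

\emph{Step 1: the part that $A$ can see is negligible.}
Let $g=\E[i_Z-i_Y|U,X]$, so that $\E g=-\Delta$. Let $\bar g$ be $g$ clipped to $[-1,1]$, and put $\tau=\E[g\bar g]$. By (\ref{moments}),
\[
\E\bar g^2\le\tau\le\E g^2\le6\kappa I.
\]
We show that $\tau=o(I)$.

Fix $\lambda>0$ and put $t=\lambda w/I$, which is eventually below one. Let $C$ be a bit that equals one with probability $(1+t\bar g)/2$, given all other variables. Bounding the divergence from a fair bit by the $\chi^2$ divergence,
\[
\iota:=I(C;U,X)\le t^2\E\bar g^2\le6\kappa\lambda^2r.
\]
Let $U'=U$ if $C=1$, and let $U'$ be an erasure otherwise. Put $W'=(W,C)$. Since $I(X;C|W,Y)\le\iota$, the pair $(U',W')$ is $(r+\iota)$-admissible.

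Compare $p(z|u')$ with the kernel that equals $p(z|u)$ when $C=1$ and $p(z)$ when $C=0$. This writes $I(U';Z)$ as $\E[Ci_Z]$ plus an average divergence, so $I(U';Z)\ge\E[Ci_Z]$. Make the same comparison for $Y$. The divergence terms with $C=1$ sum to at most $I(C;Y|U)\le\iota$, and the term with $C=0$ is at most $I(C;Y)\le\iota$. Thus $I(U';Y)\le\E[Ci_Y]+2\iota$, and
\[
-\Delta_{U'}\ge\E[C(i_Z-i_Y)]-2\iota=\frac{t\tau-\Delta}{2}-2\iota.
\]
By (\ref{basic}) and (\ref{small}), the left side is at most $G(r+\iota)+r+\iota=o(w)$. Hence $\lambda w\tau/I\le w+o(w)$. As $\lambda$ is arbitrary, $\tau=o(I)$.

\emph{Step 2: the noise part is not negligible.}
Fix $u$. Let $D_u=D(p(\cdot|u)\|p_Z)$, and let $o_u$ be the difference between the largest and smallest values of $i_Z(u,z)$ over $z$. By Pinsker's inequality,
\[
D_u\le\sum_z\big(p(z|u)-p(z)\big)i_Z(u,z)\le o_u\sqrt{D_u/2}.
\]
Since $p(z|x)\ge\alpha$, it follows that $\Var(i_Z|U=u,X=x)\ge\alpha^2o_u^2\ge2\alpha^2D_u$.

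Put $f=\E[i_Z|U,X]$. Then $|f|\le\ln(1/\alpha)$ and $\E f^2\le\kappa I$. Treating $|g|\le1$ and $|g|>1$ separately,
\[
|\Cov(f,g)|\le\sqrt{\kappa I\tau}+\tau\ln(1/\alpha)+I|\Delta|=o(I).
\]
Given $(U,X)$, the variables $i_Z$ and $i_Y$ are independent. Therefore
\[
\Cov(i_Z,i_Z-i_Y)=\E\Var(i_Z|U,X)+\Cov(f,g)\ge(2\alpha^2-o(1))I.
\]
By (\ref{moments}) we may pass to a subsequence on which the covariance matrix of $(i_Z,i_Y)$, divided by $I$, converges to a matrix $\Sigma$. It satisfies $\Sigma_{11}-\Sigma_{12}\ge2\alpha^2$. Hence $\Sigma_{11}>0$ and $\beta:=\Sigma_{12}/\Sigma_{11}<1$.

\emph{Step 3: choice of a threshold.}
Let $(\xi_0,\eta_0)$ be centered Gaussian with covariance $\Sigma$. We claim that for some real $a$,
\[
\Gamma:=\E(a-\xi_0)^+-\E\big[(a-\eta_0)^+\ind\{\xi_0\le a\}\big]>0.
\]
Write $\eta_0=\beta\xi_0+\zeta$ with $\zeta$ independent of $\xi_0$. Let $\omega$ be independent of $\zeta$ and have the law of $a-\xi_0$ given $\xi_0\le a$. Then
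\[
\frac{\Gamma}{P(\xi_0\le a)}=\E\omega-\E\big((1-\beta)a+\beta\omega-\zeta\big)^+.
\]
For $a<0$, the density of $\omega$ at $v\ge0$ is proportional to $\exp(-(2|a|v+v^2)/(2\Sigma_{11}))$. So $|a|\E\omega\to\Sigma_{11}$ as $a\to-\infty$, and $\omega$ is stochastically smaller than $|\xi_0|$. The second expectation is therefore at most $\E(|\beta\xi_0|+|\zeta|-(1-\beta)|a|)^+$. Since $\beta<1$, this decays faster than any power of $|a|$. The claim follows, and we fix such an $a$.

\emph{Step 4: the list code.}
Put $\nu=\Gamma^2/9$, $m=\lceil\nu/r\rceil$ and $\sigma=\sqrt{mI}$. Then
\[
\sigma\to\infty,\qquad \sigma/m=(1+o(1))\,w/\sqrt\nu.
\]
Apply Theorem \ref{list} with $K=\lceil\exp(\sigma^2+a\sigma)\rceil$. Both $L$ and $L+\ln(1+L)$ equal $\sigma^2+a\sigma+o(\sigma)$. Moreover $\E\xi=\sigma^2$, and by (\ref{small}), $\E\eta=\sigma^2+m\Delta\ge\sigma^2-o(\sigma)$.

By (\ref{moments}), the third absolute central moments of the $m$ summands add up to $O(mI)=o(\sigma^3)$. Lyapunov's theorem shows that $(\xi-\E\xi,\eta-\E\eta)/\sigma$ converges in law to $(\xi_0,\eta_0)$. Its second moments are bounded and $P(\xi_0=a)=0$. Also, $\Lambda$ does not decrease when $\eta$ is shifted upwards. Thus $\Lambda\ge(\Gamma-o(1))\sigma$.

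Since $3/m\le3r/\nu$, Theorem \ref{list} gives
\[
G\big((1+3/\nu)r\big)\ge-r-\Delta+\frac{\Lambda-4}{m}\ge\Big(\frac{\Gamma}{\sqrt\nu}-1-o(1)\Big)w=(2-o(1))w.
\]
This contradicts (\ref{small}).
\end{IEEEproof}

\begin{remark}
On the boundary of the region, $r+G(r)=R_{RB}-R_{AR}$ is the rate that the relay adds. Theorem \ref{innerTCR} is informative for small $r$, and is uniform over sources and distortion constraints. The proof gives no numerical value for $c$. When $G(0)>0$, the theorem does not determine the order of $G(r)-G(0)$.
\end{remark}

\section{Discussion}\label{discussion}

Throughout this section $p(z|x)>0$ for all $x$ and $z$. Let $\theta\in[0,\infty]$ be the least constant such that $I(U;Z)\le\theta I(U;Y)$ whenever $U-X-(Y,Z)$.

\subsection{Case 1: Lossless Exchange}

Here every $U$ is allowed, so $\psi(0)>0$ exactly when $\theta>1$. Let $\theta\le1$. If $\Delta_U>0$, then $\sqrt{rI_U}-\Delta_U\le rI_U/(4\Delta_U)$. For small $r$ this value is attained by keeping $U$ with probability $rI_U/(4\Delta_U^2)$ and erasing it otherwise. If $\Delta_U=0<I_U$, then $\psi(r)/r\to\infty$. Hence
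\[
\lim_{r\to0}\frac{\psi(r)}{r}=\frac{\theta}{4(1-\theta)},
\]
which is infinite at $\theta=1$. Theorems \ref{outerTCR} and \ref{innerTCR} now give three regimes, where $G'(0)$ is the right derivative.
\begin{enumerate}[(i)]
\item If $\theta>1$, then $G(0)=\max_U[I(U;Z)-I(U;Y)]>0$.
\item If $\theta<1$, then $G(0)=0$ and $1+G'(0)\asymp1/(1-\theta)$, with constants depending only on $\alpha$ of Theorem \ref{innerTCR}.
\item If $\theta=1$, then $G(0)=0$ and $G'(0)=\infty$.
\end{enumerate}

The same three regimes hold for DSC/delivery with $R_{BR}=R_{RA}=H(Y|X)$, except that in (ii) we claim only a finite slope. The value at zero is given by Remark \ref{corner}. The saving is at least $G$, since a code for the first round can be combined with forwarding $M_{BR}$. For $\theta<1$ we have $\Delta_U\ge(1-\theta)I_U$. With $k=\lceil2/(1-\theta)\rceil$, Theorem \ref{outerDSC} then bounds the saving by $3kr+2b^2kr/(1-\theta)$.

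\subsection{Case 2: Sources with Infinite Slope}

Let $X$ be a uniform bit, and let $Y$ and $Z$ be its outputs through independent binary symmetric channels with crossover probability $p\in(0,1/2)$. Take Hamming distortion $0\le D<p$. Then $\Delta_U=0$ for all $U$. An optimal Wyner-Ziv description is not independent of $X$, and hence not of $Z$. So $G(r)\asymp\sqrt r$ as $r\to0$.

Infinitely many other exponents occur in lossless exchange. Fix $k\ge2$ and keep $X$ uniform. Let each of $Y$ and $Z$ consist of its own independent state $N$, and of $X$ sent through a binary symmetric channel with crossover probability $(1-\sqrt{t_N})/2$, where $t_N=(1+N)/(k+2)$. The state is binomial$(k,1/2)$, conditioned on $k-N$ being even for $Y$ and odd for $Z$. With $\mu=\E[(-1)^X|U]$, the power series of the binary entropy gives
\[
I(U;Y)=\sum_{j\ge1}\frac{\E_Y[t_N^j]\;\E\mu^{2j}}{2j(2j-1)},
\]
and likewise for $Z$. The difference $\E_Y[t_N^j]-\E_Z[t_N^j]$ is a positive multiple of a $k$th finite difference of $t^j$ on $(0,1)$. It vanishes for $j<k$ and lies in $(0,1)$ for $j\ge k$. Hence $I_U\asymp\E\mu^2$ and $\Delta_U\asymp\E\mu^{2k}$. Now $\E\mu^{2k}\ge(\E\mu^2)^k$, with equality when $U$ is a binary symmetric observation of $X$. Optimizing over $\E\mu^2$ gives
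\[
G(r)\asymp\psi(r)\asymp r^{k/(2k-1)}\qquad(r\to0).
\]

None of these laws is obtained from a fixed number of letters. Let $G_\ell(r)$ be the best saving given by Lemma \ref{usual} on blocks of $\ell$ letters, with auxiliary alphabets of any size. If $\theta\le1$, then for every distortion constraint and $\alpha\le\min p(z|x)$,
\begin{equation}\label{finite}
G_\ell(r)\le\alpha^{-\ell}r.
\end{equation}
To see this, note that $(W,V)-X^\ell-Y^\ell$, so that
\[
\ell R_{RB}=I(X^\ell;W,V|Y^\ell)+I(Z^\ell;V|S,X^\ell)\ge\ell\RWZ+I(Z^\ell;V|S,X^\ell).
\]
Thus $R_{RB}\ge\RWZ$ and $I(Z^\ell;V|S,X^\ell)\le\ell r$. Lemma \ref{single} with $M=S$ produces $T-X-(Y,Z)$, so $\theta\le1$ implies $I(S;Z^\ell)\le I(S;Y^\ell)$. Therefore
\[
\ell(R_{RB}-R_{AR})\le I(Z^\ell;V|S,Y^\ell)\le I(Z^\ell;V|S)\le\alpha^{-\ell}I(Z^\ell;V|S,X^\ell).
\]
The last step uses $p(z^\ell|x^\ell)\ge\alpha^\ell p(z^\ell|s)$ and the concavity of mutual information in the input law. This proves (\ref{finite}). Hence in all the examples above, and in every lossless exchange with $\theta=1$, each $G_\ell$ is strictly below $G$ for all sufficiently small $r>0$.

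\subsection{Case 3: Terminal $B$ Speaks First}

Let $\theta\le1$ and $I(X;Z|Y)>0$. Consider lossless exchange with $R_{RB}=H(X|Y)$ and $R_{BR}=R_{RA}=H(Y|X)$. By Case 1, both schemes need $R_{AR}=H(X|Y)$, so the side information of the relay is useless.

It becomes useful if the two cascaded rounds start at $B$, since $A$ then knows $(X^n,Y^n)$ when it speaks. Choose $z_0$ so that $f(x)=p(z_0|x)$ satisfies $\E\Var(f(X)|Y)>0$. Let $U$ be a bit with
\[
P(U=1|x,y)=\tfrac12\big(1+f(x)-\E[f(X)|Y=y]\big).
\]
Then $U$ is independent of $Y$, while $\Cov(U,\ind\{Z=z_0\})=\frac12\E\Var(f(X)|Y)>0$. Apply Lemma \ref{usual} to the source $(X,Y)$ at $A$, with $S=U$, $W=(U,X,Y)$ and $V$ constant. This achieves $R_{AR}=H(X|Y)-I(U;Z)<H(X|Y)$, with the other three rates unchanged.

\section{Conclusion}

For finite sources with $Y-X-Z$ and lossless recovery of $Y$, we have found the exact corner of the region of two cascaded rounds at the Wyner-Ziv rate. When $p(z|x)>0$, we have also determined the rate added by the relay within constant factors, and shown that the usual inner bound can fail to be tight for every fixed number of letters. In lossless exchange with $Y$ sent at its minimum rate, DSC/delivery has the same corner and the same three regimes. The sharp constants, the exponents of DSC/delivery at $\theta=1$, and sources without the Markov condition remain open.

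\end{document}
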